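# Safe Private Personalized Mean Estimation Without Relaying: Four-Cliques and a Threshold at Degree $\sqrt M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private online personalized mean estimation by $M$ agents that hear only their neighbors in a communication graph. Existing faster-than-local guarantees hold for fixed means after a long enough time. We ask on which graphs collaboration can give a gain while being *safe*, i.e., while having an average mean squared error (MSE) no larger than that of the local approach at every time and for all means. At any privacy level, a safe gain is possible if and only if the graph contains a clique on four agents. On a binomial random graph of average degree $r$, there is a threshold at $r=\sqrt M$. Below it, the safe gain is negligible. Above it, a safe algorithm removes almost all of the error, and for $r\ge\sqrt M\ln^3M$ it matches an oracle that knows which neighbors share a mean. Large random $r$-regular graphs allow no safe gain, but adding polylogarithmically many (in $r$) links per agent restores the full $\Theta(r)$-fold gain.

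## I. Introduction

In online personalized mean estimation [2], each agent estimates the mean of its own data stream, and agents with equal means can help each other. The problem has been studied on a communication graph [3], under differential privacy (DP) [4], and under both constraints by Yakimenka, Lin, Rosnes, and Kliewer [1]. Under an oracle decision rule, [1] obtains a gain from connected groups of at least three similar agents, provided the DP noise is small enough. All these guarantees assume that the classes are known or that enough time has passed to identify them. At any given time, however, some means are too close to be told apart and too far apart to be averaged.

Guarantees for all means are the subject of shrinkage estimation. With centralized data, the sample means can be uniformly improved from three agents on [6], or from four if the shrinkage target is also estimated [7]. Recent aggregation methods for personalized learning match the local error up to additive terms, using summaries collected from all agents [5]. The closest work we know of with restricted information is that of Gutmann [8], who showed that there is no Stein effect when each estimator sees only the present and earlier observations. To our knowledge, the role of a communication graph has not been determined.

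This paper determines when agents that relay nothing can gain safely. An agent in no 4-clique gains nothing, whatever its degree (Theorem 1). Conversely, on expanders with a few well-spread 4-cliques, *any* algorithm can be made exactly safe at negligible asymptotic cost (Theorem 2). Together these give the threshold at degree $\sqrt M$ (Corollary 2). The construction uses superharmonic potentials [9], multiple shrinkage [10], limited translation [11], and zero biasing, which was applied to shrinkage in [12]. The new step concentrates the small gain from each clique on the configurations where a member may be misled by its neighborhood.

## II. Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-one vector, $e_b$ for a unit vector, and $\operatorname{diam}x$ for the largest difference between coordinates of $x$. A *4-clique* is a set of four mutually adjacent agents. Positive constants $c,C$ may change from line to line and depend only on the parameters $\sigma,\beta,\sigma_{\rm DP},\rho$ introduced below. "W.h.p." means with probability tending to one.

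### B. Differential Privacy

A randomized map is $\epsilon$-DP if changing one input sample changes the probability of any output event by a factor of at most $\mathrm e^\epsilon$. For samples in an interval of length $2L$, this is achieved by adding independent Laplace noise of variance $\sigma_{\rm DP}^2=8L^2/\epsilon^2$ to each sample [13].

### C. Bernstein's Condition

As in [1], $X\sim\mathcal{BC}(\mu,\sigma^2,\beta)$ means that $X$ has mean $\mu$ and variance $\sigma^2$, and that $|\mathbb E(X-\mu)^k|\le\frac12k!\,\sigma^2\beta^{k-2}$ for all $k\ge2$. Bounded, Gaussian, and Laplace variables satisfy such a condition.

### D. Tools From Shrinkage Estimation

**Lemma 1** (zero biasing [15]). *If $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, there is a variable $\xi^*$ with a density such that $\mathbb E[\xi g(\xi)]=\mathbb Eg'(\xi^*)$ for all Lipschitz $g$. Moreover, $\mathbb E|\xi^*|^3=\mathbb E|\xi|^5/4$.*

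The next fact is classical (cf. [6], [16]).

**Lemma 2.** *If $d\le2$ and a smooth $B\colon\mathbb R^d\to\mathbb R^d$ satisfies $2\operatorname{div}B+\|B\|^2\le0$, then $B=0$.*

*Proof:* Multiply by $\omega^2$, with $\omega$ compactly supported, and integrate by parts. Cauchy–Schwarz gives $\int\omega^2\|B\|^2\le16\int\|\nabla\omega\|^2$. For $d\le2$, a logarithmic cutoff makes the right side arbitrarily small while $\omega=1$ on a given ball. ∎

## III. Model and Algorithm

### A. System Model (Problem Formulation)

We use the model of [1] with a common variance. The agents are the vertices of an undirected graph $\mathcal G$, with neighborhoods $\mathcal N_a$ and $\mathcal N_a^+=\mathcal N_a\cup\{a\}$. At each time $t$, agent $a$ draws an independent sample from a distribution $\mathcal D_a$ of type $\mathcal{BC}(\mu_a,\sigma^2,\beta)$, where $\sigma$ and $\beta$ are known. We call $(\mathcal D_a)_a$ an *instance*. The class of $a$ is $\mathcal C_a=\{b:\mu_b=\mu_a\}$.

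Agent $a$ keeps its sample mean $\bar X_a^{(t)}$. It sends its neighbors $\tilde{\bar X}_a^{(t)}$, the mean of its samples after each has received Laplace noise of variance $\sigma_{\rm DP}^2$. We suppress $t$ and rescale:
$$\theta_a=\frac{\sqrt t}{\sigma}\mu_a,\qquad U_a=\frac{\sqrt t}{\sigma}\bar X_a^{(t)}=\theta_a+\xi_a,\qquad V_a=\frac{\sqrt t}{\sigma}\tilde{\bar X}_a^{(t)}=\theta_a+\zeta_a .$$
Here $\xi_a$ and $\zeta_a$ are centered, with variances $1$ and $v=1+\sigma_{\rm DP}^2/\sigma^2$. Bernstein's inequality [14, Prop. 2.10] gives, uniformly in $t$ and the instance,
$$\Pr[|\xi_a|\ge x]+\Pr[|\zeta_a|\ge x]\le C\mathrm e^{-cx}.\tag{1}$$

For estimates $\hat\mu_a^{(t)}$, define the normalized MSEs
$$R_a^{(t)}=\frac t{\sigma^2}\,\mathbb E\big(\hat\mu_a^{(t)}-\mu_a\big)^2,\qquad R^{(t)}=\frac1M\sum_aR_a^{(t)} .$$
The local approach has $R^{(t)}=1$.

**Definition 1.** An algorithm is *safe* if $R^{(t)}\le1$ for all $t$ and all instances. It is *asymptotically safe* if $\limsup_t\sup_{\text{instances}}R^{(t)}\le1$. It is *one-hop* if $\hat\mu_a^{(t)}$ is a possibly randomized function of $U_a$ and $(V_b)_{b\in\mathcal N_a^+}$. This function may depend on $a$, $t$, and the whole graph.

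Like the objective in [1], safety concerns the average over the agents. To measure the gain on a given instance, let $R^{(t)}(\gamma)$ be the value of $R^{(t)}$ when all distributions are shifted by $\gamma$, and put
$$\underline R=\liminf_{t\to\infty}\int_0^1R^{(t)}(\gamma)\,\mathrm d\gamma,\qquad \overline R=\limsup_{t\to\infty}\ \sup_\gamma R^{(t)}(\gamma).$$
Define $\underline R_a$ likewise. The shift rules out gains from a hard-wired guess of the mean, and it has no effect on shift-equivariant algorithms.

### B. Safe-ColME Algorithm

The algorithm has parameters $\rho\in(0,1]$, a guess of the smallest relative class size, and a large number $T$. Set
$$\lambda=T^{30},\qquad h=T^{7/2}/\lambda .$$
It uses a fixed list $\mathcal K$ of 4-cliques of $\mathcal G$, with repetitions allowed and counted. Each agent also has a *proposal* $H_a$, an arbitrary estimate of $\theta_a$. One choice is the rescaled output of Private-C-ColME [1], and a one-hop choice is given in Proposition 1.

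> **Algorithm 1: Safe-ColME** (agent $a$, time $t$)
> 1. Send $V_a$ and receive $V_b$ for $b\in\mathcal N_a$.
> 2. Compute the default estimate $D_a=U_a+f_a+g_a$.
> 3. If the decision rule accepts a point $m$, let $Y_a$ be the projection of $H_a$ onto $[m-\frac14,m+\frac14]$. Otherwise, let $Y_a=D_a$.
> 4. Output $\hat\mu_a^{(t)}=\sigma Y_a/\sqrt t$.

*The correction $f_a$.* For $K\in\mathcal K$, let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$. For $b\in K$ and integers $|j|\le T^{12}$, put
$$Q_{b,j}(x)=T^2+\|\Pi(x-jTe_b)\|^2,\qquad F_K=\sum_{b,j}Q_{b,j}^{-1/4},\qquad\phi_K=\ln F_K .$$
These functions are applied to longer vectors by restriction to $K$. With $V^{(a)}$ denoting $V$ with $V_a$ replaced by $U_a$, set
$$f_a=\frac1{8\lambda}\sum_{K\in\mathcal K:\,a\in K}\partial_a\phi_K\big(V^{(a)}\big).$$

*The correction $g_a$.* Call $u\in T\mathbb Z$ an *anchor* of $a$ if some $K\in\mathcal K$ containing $a$ has $|V_b-u|\le5T$ for all $b\in K\setminus\{a\}$. Let $\kappa$ be the odd continuous function that equals $-hx$ on $[0,5T]$, is affine on $[5T,T^{13}]$, and vanishes on $[T^{13},\infty)$. Set
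$$g_a=\sum_{\text{anchors }u}\kappa(U_a-u).$$

### C. Decision Rule

For $m\in\frac14\mathbb Z$, agent $a$ computes the score
$$s_a(m)=\frac1{|\mathcal N_a|}\sum_{b\in\mathcal N_a}s(V_b-m),\qquad s(x)=\Big(x^2-v-\tfrac1{16}\Big)\mathbb 1\{|x|\le3T\}.$$
It draws $\tau_a$ uniformly from $[\rho/100,\rho/50]$ and forms the finite set $\mathcal A_a=\{m:s_a(m)\le-\tau_a\}$. Scanning $\mathcal A_a$ from left to right, it *keeps* the first point and every point more than $2T$ beyond the last one kept.

Let $\mathcal J_a(m)$ be the event that at least $\lambda/T$ cliques $K\in\mathcal K$ containing $a$ have $|V_b-m|\le T$ for all $b\in K\setminus\{a\}$. A kept point $m$ is *accepted* if $|U_a-m|\le T$ and $\mathcal J_a(m)$ holds. At most one point is accepted.

## IV. Privacy and Convergence

### A. Privacy

The messages $V_a$ are functions of the privatized samples, and $Y_a$ is never sent. Hence, for bounded data, Algorithm 1 has the same $\epsilon$-DP guarantee as [1], provided any messages needed for the proposals are also functions of the privatized samples.

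### B. Convergence

**Theorem 1.** *Consider an asymptotically safe one-hop algorithm and an instance whose distributions have bounded densities. If agent $a$ lies in no 4-clique, then $\underline R_a\ge1$. This holds even for $\sigma_{\rm DP}=0$. For Gaussian instances, it holds even if every agent sees all raw samples of its neighbors.*

*Proof:* See Appendix A. ∎

For achievability, let $W_{ab}=\mathbb 1\{b\in\mathcal N_a\}/|\mathcal N_a|$, and let $\|\cdot\|$ denote the spectral norm on matrices.

**Definition 2.** The pair $(\mathcal G,\mathcal K)$ is *$T$-good* if:

- **(G1)** $M\ge\mathrm e^{2T}$, no agent is isolated, and $\|W-\mathbf 1\mathbf 1^\top/M\|\le\mathrm e^{-T}$;
- **(G2)** every agent lies in at most $\lambda$ cliques of $\mathcal K$;
- **(G3)** every set of $n\le M/\lambda$ agents contains at most $50n$ cliques of $\mathcal K$;
- **(G4)** every set of at least $M/\ln T$ agents contains at least $\lambda M/T$ cliques of $\mathcal K$.

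An agent is *rich in* a set $\mathcal B$ if it lies in at least $2\lambda/T$ cliques of $\mathcal K$ contained in $\mathcal B$. Applying (G4) to the members of $\mathcal B$ that are not rich shows that
$$\text{fewer than }M/\ln T\text{ members of any set }\mathcal B\text{ are not rich in }\mathcal B.\tag{2}$$
Agent $a$ is *well connected* if it is rich in $\mathcal C_a$ and $|\mathcal N_a\cap\mathcal C_a|\ge\frac\rho2|\mathcal N_a|$.

**Theorem 2.** *There is $T_0=T_0(\sigma,\beta,\sigma_{\rm DP},\rho)$ such that the following hold for $T\ge T_0$, every $T$-good pair, and arbitrary proposals.*

*(a) Algorithm 1 is safe.*

*(b) For each instance and all $t\ge t_0$, every agent has $R_a^{(t)}\le3$, and every well-connected agent has*
$$R_a^{(t)}\le\mathbb E(H_a-\theta_a)^2+\mathrm e^{-cT^2}.$$
*Here $t_0$ depends neither on the proposals nor on a common shift of the instance.*

*Proof:* See Appendix B. ∎

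**Corollary 1.** *Fix any privacy level and an instance with bounded densities and equal means. A safe one-hop algorithm with $\overline R<1$ exists if and only if $\mathcal G$ contains a 4-clique.*

*Proof:* Necessity is Theorem 1. For sufficiency, let $\mathcal K$ consist of one 4-clique and always take $Y_a=D_a$. By Lemma 6 in Appendix B, this is safe and $\overline R\le1-4h/M$. ∎

Theorem 1 does not cover algorithms that relay information, such as the consensus step in [1]. If means are relayed over $k$ hops, it applies to the $k$-th power of $\mathcal G$. Any agent of degree at least three lies in a 4-clique of the square of $\mathcal G$, so the obstruction separates one hop from two.

### C. Benchmarks

Let $k_a=|\mathcal N_a\cap\mathcal C_a|$. An oracle that combines $U_a$ with the messages of these $k_a$ neighbors by inverse-variance weighting, as in [4], achieves
$$R_{\rm or}=\frac1M\sum_a\frac v{v+k_a}.$$

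**Proposition 1** (Test and average). *Let $\hat{\mathcal C}_a=\{b\in\mathcal N_a:|V_b-U_a|\le t^{1/4}\}$ and*
$$H_a=\frac{vU_a+\sum_{b\in\hat{\mathcal C}_a}V_b}{v+|\hat{\mathcal C}_a|}.$$
*For each instance, $\mathbb E(H_a-\theta_a)^2\to v/(v+k_a)$. Used on its own, this rule is not asymptotically safe on any graph with an edge.*

*Proof:* By (1), $\hat{\mathcal C}_a\ne\mathcal N_a\cap\mathcal C_a$ has probability $O(\mathrm e^{-ct^{1/4}})$, and $|H_a-U_a|\le t^{1/4}$ always. This gives the limit. If $a$ has a neighbor, $\theta_a=0$, and $\theta_b=t^{1/4}/2$ for $b\ne a$, then w.h.p. all neighbors pass the test. The normalized MSE of $a$ is then of order $\sqrt t$. ∎

Many 4-cliques do not by themselves give a large gain. The next bound shows that the gain stays bounded even on complete 4-partite graphs.

**Proposition 2** (Coloring). *In the setting of Theorem 1, if $\mathcal G$ has chromatic number $\chi$, then $\underline R\ge\frac12\mathrm e^{-2\chi-1}$.*

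*Proof:* See Appendix A. ∎

## V. Random Communication Graphs

In this section, $\sigma,\beta,\sigma_{\rm DP},\rho$ are fixed and the distributions have bounded densities. Algorithm 1 uses the proposals of Proposition 1, so it is one-hop. The results are asymptotic in the size or degree of the graph. The constants are large and have not been optimized.

### A. Binomial Random Graphs

**Corollary 2.** *For each $M$, fix an instance whose classes all have at least $\rho M$ agents. Let each link be present independently with probability $r/M$. Then, w.h.p. as $M\to\infty$:*

*(a) if $r/\sqrt M\to0$, every asymptotically safe one-hop algorithm has $\underline R\ge1-o(1)$;*

*(b) if $r/\sqrt M\to\infty$, some safe one-hop algorithm has $\overline R=o(1)$;*

*(c) if $r\ge\sqrt M\ln^3M$, some safe one-hop algorithm has $\overline R\le(1+o(1))R_{\rm or}=\Theta(1/r)$.*

*Proof:* An agent lies in a 4-clique with probability at most $r^6/M^3$. Markov's inequality and Theorem 1 give (a).

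For (b) and (c), let $T=\min\{(r/\sqrt M)^{1/5},(\ln M)^{3/5}\}$. Subsample $\mathcal G$ to a binomial graph $\mathcal G_0$ with link probability $p=T^5/\sqrt M$, so that $p^6=\lambda/M^3$. Let $Z_a$ count the 4-cliques of $\mathcal G_0$ containing $a$. Let $\mathcal K$ consist of the 4-cliques of $\mathcal G_0$ whose members all have $Z_a\le\lambda$. Then (G2) holds, and we check the other conditions.

*(G1).* The Chernoff and matrix Bernstein inequalities [20] give $\|W-\mathbf 1\mathbf 1^\top/M\|=O(\sqrt{(\ln M)/r})\le\mathrm e^{-T}$ w.h.p.

*(G3).* W.h.p., any two agents have at most $\ln^7M$ common neighbors in $\mathcal G_0$. Given such a set of common neighbors, it spans six or more links with probability at most $(p\ln^{14}M)^6=o(M^{-2})$. So w.h.p. every link lies in at most five 4-cliques, and every 4-clique shares a link with at most 24 others. Any $50n$ of them therefore include $2n$ that are link-disjoint. The probability that some set of $n\le M/\lambda$ agents contains $2n$ link-disjoint 4-cliques is at most
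$$\sum_{1\le n\le M/\lambda}\binom Mn\binom{n^4}{2n}\Big(\frac\lambda{M^3}\Big)^{2n}\le\sum_{1\le n\le M/\lambda}\Big(C\lambda^2\frac{n^5}{M^5}\Big)^n\le\sum_{n\ge1}(C\lambda^{-3})^n\to0.\tag{3}$$

*(G4).* Given that a 4-clique is present, the expected number of others sharing a link with it is $O(M^2p^5+Mp^3)=o(1)$. A fixed set of at least $M/\ln T$ agents contains $\nu\ge c\lambda M/\ln^4T$ of the 4-cliques of $\mathcal G_0$ in expectation. By Janson's inequality [18, Thm. 2.14], it contains fewer than $\nu/2$ with probability at most $\mathrm e^{-\nu/9}=o(2^{-M})$.

The same overlap estimate gives $\operatorname{Var}Z_a\le\lambda$. Since $\mathbb EZ_a\le\lambda/6$,
$$\mathbb E[Z_a\mathbb 1\{Z_a>\lambda\}]\le2\operatorname{Var}Z_a/\lambda\le2 .$$
Hence w.h.p. at most $TM$ cliques are left out of $\mathcal K$. Since $\nu/2-TM\ge\lambda M/T$, (G4) follows by a union bound.

By Chernoff's bound, w.h.p. all agents have $k_a\ge\frac\rho2|\mathcal N_a|$ and $k_a=\Theta(r)$. There are at most $1/\rho$ classes, so (2), Theorem 2, and Proposition 1 give
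$$\overline R\le R_{\rm or}+\mathrm e^{-cT^2}+\frac3{\rho\ln T}.$$
This proves (b).

In case (c), $\lambda=\ln^{18}M$. We use Spencer's theorem [19, Thm. 2]: if the expected number $\nu$ of 4-cliques at a vertex of an $n$-vertex binomial graph satisfies $\nu/\ln n\to\infty$, then w.h.p. every vertex lies in between $\nu/2$ and $2\nu$ of them. Applied to $\mathcal G_0$, it shows that no clique is left out of $\mathcal K$. Applied to each class, it shows that every agent is rich in its class. The last term above thus disappears, and $\mathrm e^{-cT^2}=\exp(-c\ln^{6/5}M)=o(1/M)$. ∎

At $r=\sqrt M\ln^3M$, a first-moment count shows that w.h.p. no six agents are mutually adjacent. The $\Theta(r)$-fold gain therefore does not come from large, fully connected groups. In case (c), Theorem 2 also makes Private-C-ColME safe, at an asymptotic cost smaller than any power of $1/M$.

### B. Regular Graphs

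The experiments in [1] use random $r$-regular graphs. For fixed $r\ge3$ and $M\to\infty$, such a graph w.h.p. has no 4-clique [18, Ch. 9], so $\underline R\ge1$ for every safe one-hop algorithm. Also, w.h.p. its nontrivial adjacency eigenvalues are at most $3\sqrt r$ in absolute value [21]. A few extra links then suffice.

**Corollary 3.** *Take an $r$-regular graph with this eigenvalue bound and $4\mid M$. Draw $\lfloor\ln^{18}r\rfloor$ independent uniform partitions of the agents into blocks of four, and make each block a clique. Assign the agents to classes i.i.d., each class having probability at least $\rho$. Then, w.h.p. as $r\to\infty$, uniformly in $M$, some safe one-hop algorithm has $\overline R\le(1+o(1))R_{\rm or}=\Theta(1/r)$.*

*Proof:* Let $T=(\ln r)^{3/5}$, so that $\lambda=\ln^{18}r$, and let $\mathcal K$ list the blocks. Then (G2) holds. Each agent gains at most $3\lambda$ links, which changes $W$ by $O(\lambda/r)$ in norm. So (G1) holds.

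Within a set of $n\le M/\lambda$ agents, there are at most $\binom{\lambda n^4}{2n}$ ways to specify $2n$ pairs consisting of a partition index and a block. Each specification occurs with probability at most $(C/M^3)^{2n}$. The bound in (3) then gives (G3).

A fixed set of at least $M/\ln T$ agents contains at least $c\lambda M/\ln^4T$ blocks in expectation. Generate the partitions from random permutations, exposed one entry at a time. A transposition changes the count by at most two. By Azuma's inequality, the count falls below half its mean with probability at most $\exp(-c\lambda M/\ln^8T)=o(2^{-M})$. This gives (G4).

Except with probability $\mathrm e^{-cr}$, a given agent has $|\mathcal C_a|\ge\rho M/2$ and $k_a\ge\frac\rho2|\mathcal N_a|$. Given such a class, the number of its blocks inside $\mathcal C_a$ is binomial with mean at least $c\lambda$. So it is well connected except with probability $\mathrm e^{-c\lambda}$, and w.h.p. all but $M/r^2$ agents are well connected. Since $\mathrm e^{-cT^2}=o(1/r)$, Theorem 2 and Proposition 1 finish the proof. ∎

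## Appendix A: Proofs of Theorem 1 and Proposition 2

We first pass to a Gaussian limit. Let $\eta$ be standard Gaussian in $\mathbb R^M$.

**Lemma 3.** *In the setting of Theorem 1, every sequence of times tending to infinity has a subsequence for which the following holds. There are $q_a\in L^2_{\rm loc}(\mathbb R^M)$, depending only on the coordinates in $\mathcal N_a^+$ and invariant under translation along $\mathbf 1$, such that $\ell_a(x)=\mathbb E(\eta_a+q_a(x+\eta))^2$ satisfies*
$$\sum_a\ell_a(x)\le M\ \text{ for all }x,\qquad\ell_a(0)\le\liminf\int_0^1R_a^{(t)}(\gamma)\,\mathrm d\gamma ,$$
*where the limit inferior is along the subsequence.*

*Proof:* Consider all instances obtained by shifting the $\mathcal D_b$ separately. Then $\theta$ ranges over $\mathbb R^M$, while the density $p_t$ of $\xi$ is unchanged. By the local limit theorem for bounded densities [22, Sec. XV.5], $p_t$ converges uniformly to the density $p_\infty$ of $\eta$.

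Average the rescaled estimate over the DP noise and the internal randomness. This gives an estimate $U_a+q_a^t(U)$ with no larger MSE, where $q_a^t$ depends only on the coordinates in $\mathcal N_a^+$. For Gaussian raw data, also average over the residuals about the sample means. These are independent of $U$, with a law free of $\theta$.

For large $t$, asymptotic safety bounds $\mathbb E\,q_a^t(\theta+\xi)^2$ uniformly in $\theta$, and $p_t$ is bounded below on the unit cube. So the $L^2$ norms of $q_a^t$ on all unit cubes are uniformly bounded. With $\mu$ the mean vector of the given instance, put
$$\bar q_a^{\,t}(x)=\int_0^1q_a^t\big(x+\sqrt t(\mu+\gamma\mathbf 1)/\sigma\big)\,\mathrm d\gamma .$$
These functions obey the same bound. For fixed $y\in\mathbb R$, the difference $\bar q_a^{\,t}(\cdot+y\mathbf 1)-\bar q_a^{\,t}$ has norm $O(1/\sqrt t)$ on unit cubes. Take a subsequence on which each $\bar q_a^{\,t}$ converges weakly in $L^2_{\rm loc}$. The limit $q_a$ has the stated dependence and invariance.

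On every ball, the functions $z\mapsto(z_a+\bar q_a^{\,t}(x+z))\sqrt{p_t(z)}$ converge weakly to $(z_a+q_a(x+z))\sqrt{p_\infty(z)}$. Hence $\ell_a(x)\le\liminf\mathbb E(\xi_a+\bar q_a^{\,t}(x+\xi))^2$. Jensen's inequality in $\gamma$ and asymptotic safety give both claims. ∎

Call a family $B=(B_a)$, indexed by the vertices of a graph, *feasible* if:

- each $B_a$ is smooth, and it and each of its derivatives are bounded;
- each $B_a$ depends only on the coordinates in $\mathcal N_a^+$ and is invariant along $\mathbf 1$;
- $2\operatorname{div}B+\|B\|^2\le0$.

**Lemma 4.** *If $B$ is feasible and $a$ lies in no 4-clique, then $B_a=0$.*

*Proof:* We first show how to delete a vertex $b$. Average the inequality over $x_b\in[0,n]$. The term $\partial_bB_b$ contributes $O(1/n)$, the term $B_b^2$ can be dropped, and Jensen's inequality applies to the other squares. The averaged functions are invariant under any fixed translation along $\mathbf 1$, up to $O(1/n)$. By Arzelà–Ascoli, a subsequence converges locally uniformly, with all derivatives, to a feasible family on the graph without $b$. The functions of vertices not adjacent to $b$ are unchanged.

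Deleting all vertices outside $\mathcal N_a^+$ leaves $B_a$ unchanged and leaves a graph with no 4-clique. It therefore suffices to show that $B=0$ on every graph with no 4-clique. We use induction on the number of vertices.

If the graph is complete, it has at most three vertices. By invariance, $\operatorname{div}B$ equals the divergence of the projection of $B$ on the space $\mathbf 1^\perp$, which has dimension at most two. By Lemma 2, this projection vanishes. So $\operatorname{div}B=0$, and then $B=0$.

Suppose the graph is not complete. If a vertex has a non-neighbor, delete that non-neighbor. By induction, the function of the vertex is zero. At most two vertices are adjacent to all others, as there is no 4-clique. Fixing all other coordinates and applying Lemma 2 shows that their functions vanish too. ∎

*Proof of Theorem 1:* Apply Lemma 3 to a sequence attaining $\underline R_a$, and let $B_b(x)=\mathbb Eq_b(x+\eta)$. Each derivative of $B_b$ is the expectation of $q_b(x+\eta)$ times a polynomial in $\eta$. It is bounded because $\ell_b\le M$. In particular, $\partial_bB_b(x)=\mathbb E[\eta_bq_b(x+\eta)]$, so
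$$\ell_b\ge1+2\partial_bB_b+B_b^2 .$$
Thus $B$ is feasible. Lemma 4 gives $B_a=0$, and so $\underline R_a\ge\ell_a(0)\ge1$. ∎

*Remark.* In a triangle-free graph, complete subgraphs have at most two vertices, and the proof of Lemma 4 needs no invariance. Together with the James–Stein estimator on a triangle, this gives a graph version of Stein's theorem. Among estimators whose $a$-th coordinate uses only $(X_b)_{b\in\mathcal N_a^+}$, the observation $X\sim\mathcal N(\theta,I)$ is admissible if and only if $\mathcal G$ is triangle-free.

*Proof of Proposition 2:* We use a two-point argument as in [17]. Apply Lemma 3 to a sequence attaining $\underline R$. Let $x$ equal $y>0$ on one color class and $0$ elsewhere. For $a$ in that class, $x$ agrees with $ye_a$ on $\mathcal N_a^+$. By a change of measure and Cauchy–Schwarz, the mean of $a$'s limiting estimator under $x$ is at most $\mathrm e^{y^2/2}\sqrt{\ell_a(0)}$. It is also at least $y-\sqrt{\ell_a(x)}$. Hence $y^2\le2\ell_a(x)+2\mathrm e^{y^2}\ell_a(0)$. Summing over the class and then over the colors gives $y^2\le2\chi+2\mathrm e^{y^2}\underline R$. Take $y^2=2\chi+1$. ∎

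## Appendix B: Proof of Theorem 2

Throughout, $T$ is large, and $o(1)$ tends to zero as $T\to\infty$, uniformly in $t$, the graph, and the instance. "Clique" means a member of $\mathcal K$. We bound the gain of the default estimates, and then bound the cost of accepting in two ways.

### A. The Gain of the Default Estimates

Let $w_K=F_K^{-1}\sum_{b,j}Q_{b,j}^{-5/4}$.

**Lemma 5.** *For every clique $K$:*

*(a) $\Delta\phi_K\le-w_K/4$ and $\|\nabla\phi_K\|^2\le w_K/4\le1/(4T^2)$. All third derivatives of $\phi_K$ are at most $Cw_K/T$ in absolute value.*

*(b) $w_K(x+y)\le(1+\|y\|/T)^3w_K(x)$.*

*(c) $w_K(x)\ge c\,(T^{13}+\operatorname{diam}x)^{-2}$.*

*(d) If three coordinates of $x$ are within $5T$ of some $u$ and the fourth is within $T^{13}$ of $u$, then $w_K(x)\ge cT^{-8}$.*

*Proof:* Write $\langle\cdot\rangle$ for the average over $(b,j)$ with weights $Q_{b,j}^{-1/4}/F_K$. Then $w_K=\langle Q^{-1}\rangle$, which gives (c) and $w_K\le T^{-2}$.

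Since $\Pi$ has rank three, $\Delta Q=6$. Also $\|\nabla Q\|^2\le4Q$. Therefore
$$\Delta Q^{-1/4}\le\big(-\tfrac32+\tfrac54\big)Q^{-5/4},\qquad\|\nabla Q^{-1/4}\|\le\tfrac12Q^{-3/4}.$$
So $\Delta\phi_K\le\Delta F_K/F_K\le-w_K/4$ and $\|\nabla\phi_K\|\le\frac12\langle Q^{-1/2}\rangle\le\frac12\sqrt{w_K}$. A derivative of $F_K$ of order $k\le3$ is at most $CF_K\langle Q^{-k/2}\rangle$ in absolute value. By Hölder's inequality, third derivatives of $\phi_K$ are at most $C\langle Q^{-3/2}\rangle\le Cw_K/T$. This proves (a).

The function $\sqrt Q$ is 1-Lipschitz and at least $T$. A shift by $y$ thus changes it by a factor of at most $1+\|y\|/T$ in either direction, which gives (b).

For each $b$, the points $\Pi(jTe_b)$ lie on a line with spacing $\sqrt3T/2$. So everywhere
$$F_K\le CT^{-1/2}\sum_{1\le j\le3T^{12}}j^{-1/2}\le CT^{11/2}.$$
Under the hypothesis of (d), some $Q_{b,j}(x)$ is at most $CT^2$. Hence $w_K(x)\ge cT^{-5/2}/T^{11/2}$. ∎

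By (G2) and Lemma 5(a), $|f_a|\le1/(16T)$. At most $3T^{12}$ anchors contribute to $g_a$, each by at most $5hT$. Hence
$$|D_a-U_a|\le\tfrac14.\tag{4}$$

Let $d_K=\operatorname{diam}(\theta_b)_{b\in K}$. Call $K$ *tight* if $d_K\le3T$, and let $\mathcal S$ be the union of the tight cliques.

**Lemma 6.** *Under (G2) alone,*
$$\sum_a\mathbb E(D_a-\theta_a)^2\le M-h|\mathcal S|-\frac1{40\lambda}\sum_Kw_K(\theta).$$

*Proof:* We have
$$\mathbb E(D_a-\theta_a)^2-1\le2\,\mathbb E[\xi_af_a+f_a^2]+2\,\mathbb E[\xi_ag_a+g_a^2].$$

The coordinates of $V^{(a)}-\theta$ are independent and centered, and the $a$-th is $\xi_a$. Expand $\partial_a\phi_K$ to first order at $\theta$, and bound the remainder by Lemma 5(a,b) and (1). This gives
$$\mathbb E\big[\xi_a\partial_a\phi_K(V^{(a)})\big]\le\partial_a^2\phi_K(\theta)+Cw_K(\theta)/T .$$
By Cauchy–Schwarz, (G2), and Lemma 5(a,b),
$$\mathbb Ef_a^2\le\frac1{64\lambda}\sum_{K\ni a}\frac{1+o(1)}4\,w_K(\theta).$$
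Each clique has four members, so
$$\sum_a2\,\mathbb E[\xi_af_a+f_a^2]\le\Big(-\frac1{16}+\frac1{32}+o(1)\Big)\frac1\lambda\sum_Kw_K(\theta).\tag{5}$$

Next write $g_a=G(U_a)$. The Lipschitz function $G$ is determined by $(V_b)_{b\ne a}$ and is thus independent of $\xi_a$. Let $N(x)\le3T^{12}$ count the anchors within $T^{13}$ of $x$. For almost all $x$,
$$G'(x)\le-h\,\mathbb 1\{\text{some anchor is within }5T\text{ of }x\}+6hT^{-12}N(x),$$
$$G(x)^2\le(5hT)^2N(x)^2\le75h^2T^{14}N(x).$$
A clique supplies at most 11 anchors, so Lemma 5(d) gives
$$N(x)\le CT^8\sum_{K\ni a}w_K\big(x,(V_b)_{b\in K\setminus\{a\}}\big).$$
Take $\xi_a^*$ from Lemma 1, independent of the data. By Lemma 5(b), both $\mathbb EN(\theta_a+\xi_a)$ and $\mathbb EN(\theta_a+\xi_a^*)$ are at most $CT^8\sum_{K\ni a}w_K(\theta)$.

If $a\in\mathcal S$, then with probability $1-o(1)\ge\frac12$ the point of $T\mathbb Z$ nearest to $\theta_a$ is an anchor and is within $5T$ of $\theta_a+\xi_a^*$. Lemma 1 now yields
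$$2\,\mathbb E[\xi_ag_a+g_a^2]\le-h\,\mathbb 1\{a\in\mathcal S\}+C\big(hT^{-4}+h^2T^{22}\big)\sum_{K\ni a}w_K(\theta).$$
Here $hT^{-4}+h^2T^{22}=(T^{-1/2}+T^{-1})/\lambda$. Sum over $a$ and add (5). ∎

### B. The Cost of Accepting

Define
$$\Gamma=\sum_a\mathbb E\big[(Y_a-\theta_a)^2-(D_a-\theta_a)^2\big].$$
We always have $|Y_a-\theta_a|\le T+1+|\xi_a|$. By Cauchy–Schwarz, for any event $\mathcal E$,
$$\mathbb E\big[(Y_a-\theta_a)^2\mathbb 1_{\mathcal E}\big]\le CT^2\Pr[\mathcal E]^{1/2}.\tag{6}$$

**Lemma 7.** *If there are $n_0$ tight cliques, then $\Gamma\le CT^3n_0/\lambda+\frac1{40\lambda}\sum_Kw_K(\theta)$.*

*Proof:* Let $\mathcal E_{a,K}$ be the event that $V^{(a)}$ has diameter at most $2T$ on $K$. By the decision rule,
$$\mathbb 1\{a\text{ accepts}\}\le\frac T\lambda\sum_{K\ni a}\mathbb 1_{\mathcal E_{a,K}} .$$
So (6) gives $\Gamma\le\frac{CT^3}\lambda\sum_K\sum_{a\in K}\Pr[\mathcal E_{a,K}]^{1/2}$. For tight $K$, bound the probability by one. Otherwise, $\mathcal E_{a,K}$ requires a noise coordinate of size at least $d_K/6$, so it has probability at most $C\mathrm e^{-cd_K}$. For $d_K>3T$, Lemma 5(c) gives $CT^3\mathrm e^{-cd_K/2}\le w_K(\theta)/40$. ∎

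**Lemma 8.** $\Gamma\le CMT^5\mathrm e^{-T/2}$.

*Proof:* Define the deterministic quantities
$$\bar s_b(m)=\mathbb Es(V_b-m),\qquad\bar s(m)=\frac1M\sum_b\bar s_b(m),\qquad\mathcal A(\tau)=\{m\in\tfrac14\mathbb Z:\bar s(m)\le-\tau\}.$$
Since $|s|\le9T^2$ and $s$ is supported on $[-3T,3T]$,
$$\sum_m|\bar s(m)|\le CT^3,\qquad\sum_ms(V_b-m)^2\le CT^5.\tag{7}$$
Let $Y_a^\circ$ be the output when $\mathcal A_a$ is replaced by $\mathcal A(\tau_a)$, and let $\Gamma^\circ$ be the corresponding cost. We show that $\Gamma^\circ\le0$ and then compare $\Gamma$ with $\Gamma^\circ$.

*Step 1: one agent and one point.* Fix $m$ and put $x=\theta_a-m$. If $a$ accepts $m$, then $(Y_a^\circ-\theta_a)^2\le2x^2+\frac18$ for any proposal. By (4), $(D_a-\theta_a)^2\ge\frac12\xi_a^2-\frac1{16}$. Accordingly, set
$$\psi_a(m)=\mathbb E\Big[\big(2x^2+\tfrac3{16}-\tfrac12\xi_a^2\big)\mathbb 1\{|x+\xi_a|\le T\}\Big].$$
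Where $|x+\xi_a|>T$, the first factor can be negative only if $|\xi_a|>2T/3$. So (1) gives $\psi_a(m)\le2x^2-\frac5{16}+o(1)$. If $|x|>2T+1$, the indicator forces $|\xi_a|\ge|x|/2$, and then $\psi_a(m)\le o(1)$. Again by (1),
$$\bar s_a(m)=x^2-\tfrac1{16}+o(1)\ \text{ if }|x|\le2T+1,\qquad\bar s_a(m)\ge-o(1)\ \text{ otherwise}.\tag{8}$$
For the second part, note that $s\ge-v-1$ and that $s$ is nonnegative outside $[-\sqrt{v+1},\sqrt{v+1}]$. In both cases,
$$\psi_a(m)\le2\bar s_a(m)+o(1).\tag{9}$$

*Step 2: $\Gamma^\circ\le0$.* Let $\mathcal B=\{a:|\theta_a-m|\le\frac14\}$, and let $a$ be rich in $\mathcal B$. Then $\mathcal J_a(m)$ can fail only if more than half of the cliques of $a$ inside $\mathcal B$ have a member $b\ne a$ with $|\zeta_b|>T-1$. By Markov's inequality, this has probability at most
$$6\max_b\Pr[|\zeta_b|>T-1]=o(1).\tag{10}$$
By (8), $-\bar s_a(m)\le\frac1{16}\mathbb 1\{a\in\mathcal B\}+o(1)$. Combining this with (2), (9), and (10), for $m\in\mathcal A(\tau)$ and $\tau\ge\rho/100$,
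$$\sum_a\Pr[\mathcal J_a(m)]\psi_a(m)\le2M\bar s(m)+\frac18\sum_{a\in\mathcal B}\big(1-\Pr[\mathcal J_a(m)]\big)+o(1)M\le(-2\tau+o(1))M\le0 .$$
The event $\mathcal J_a(m)$ is independent of $\xi_a$, and all $\tau_a$ have the same law. Hence
$$\Gamma^\circ\le\mathbb E_\tau\sum_{m\text{ kept from }\mathcal A(\tau)}\ \sum_a\Pr[\mathcal J_a(m)]\psi_a(m)\le0 .$$

*Step 3: comparison.* For fixed $m$, let $y_b=s(V_b-m)$, and let $\bar y$ be the average of the $y_b$. The vector $(s_a(m)-\bar s(m))_a$ equals
$$(W-\mathbf 1\mathbf 1^\top/M)y+(\bar y-\mathbb E\bar y)\mathbf 1 .$$
By (G1) and independence of the $y_b$, its expected squared norm is at most $4\mathrm e^{-2T}\mathbb E\|y\|^2$. Put $\Lambda_a=\sup_m|s_a(m)-\bar s(m)|$. Summing over $m$ and using (7),
$$\sum_a\mathbb E\Lambda_a^2\le CMT^5\mathrm e^{-2T}.$$

Suppose $\Lambda_a\le\rho/200$. Then $\mathcal A_a\ne\mathcal A(\tau_a)$ requires $|\tau_a+\bar s(m)|\le\Lambda_a$ for some $m$ with $\bar s(m)\le-\rho/200$. By (7), there are at most $CT^3$ such $m$. So, given the data, the two sets differ with probability at most $CT^3\Lambda_a$. This bound is trivial when $\Lambda_a>\rho/200$.

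When the sets agree, $Y_a=Y_a^\circ$. By (6) and Jensen's inequality,
$$\Gamma-\Gamma^\circ\le CT^2\sum_a\big(T^3\,\mathbb E\Lambda_a\big)^{1/2}\le CMT^5\mathrm e^{-T/2}.\qquad∎$$

### C. Completing the Proof

*Part (a).* By Lemma 6, it suffices to show that $\Gamma\le h|\mathcal S|+\frac1{40\lambda}\sum_Kw_K(\theta)$.

If $|\mathcal S|\le M/\lambda$, then (G3) gives $n_0\le50|\mathcal S|$. The claim follows from Lemma 7, because $h=T^{7/2}/\lambda$.

If $|\mathcal S|>M/\lambda$, then $h|\mathcal S|\ge MT^{-57}$, which exceeds the bound of Lemma 8.

*Part (b).* Fix the instance and an agent $a$, and let $\pi_a=k_a/|\mathcal N_a|$. Let $\mathcal I$ be the set of points of $\frac14\mathbb Z$ within $2T+1$ of $\theta_a$. For $b\notin\mathcal C_a$, we have $|\theta_b-\theta_a|\to\infty$ as $t\to\infty$. So for large $t$, (8) gives
$$\mathbb Es_a(m)=\pi_a\big((\theta_a-m)^2-\tfrac1{16}\big)+o(1),\qquad m\in\mathcal I .$$
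Row $a$ of $W-\mathbf 1\mathbf 1^\top/M$ has squared norm $1/|\mathcal N_a|-1/M$. Hence (G1) gives $|\mathcal N_a|\ge\mathrm e^{2T}/2$.

Let $\mathcal E$ be the event that $|\xi_a|\le T-1$ and
$$\Big|s_a(m)-\pi_a\big((\theta_a-m)^2-\tfrac1{16}\big)\Big|\le\frac\rho{500}\quad\text{for all }m\in\mathcal I .$$
By the central limit theorem and Hoeffding's inequality, for large $t$ it fails with probability at most $\mathrm e^{-cT^2}$.

On $\mathcal E$, every point of $\mathcal A_a\cap\mathcal I$ is within $\frac14$ of $\theta_a$, and any accepted point lies in $\mathcal I$. With (4), this gives $|Y_a-\theta_a|\le|\xi_a|+\frac12$. By (6), $R_a^{(t)}\le\frac94+o(1)\le3$.

Now let $a$ be well connected. On $\mathcal E$, the grid point nearest to $\theta_a$ has score at most $-\frac{3\rho}{128}+\frac\rho{500}<-\frac\rho{50}$, so $\mathcal A_a\cap\mathcal I$ is nonempty. Its leftmost point $m$ is kept, because $\mathcal A_a$ has no point in $[m-2T,m)$. Also, $|U_a-m|\le T$.

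The event $\mathcal J_a(m)$ holds unless more than half of the cliques of $a$ inside $\mathcal C_a$ have a member $b\ne a$ with $|\zeta_b|>T-1$. This exception does not depend on $m$. By the bound in (10) and the central limit theorem, it has probability at most $\mathrm e^{-cT^2}$ for large $t$.

Outside these two failure events, $m$ is accepted and $\theta_a\in[m-\frac14,m+\frac14]$. Projection onto this interval gives $|Y_a-\theta_a|\le|H_a-\theta_a|$. By (6), the failure events contribute at most $\mathrm e^{-cT^2}$, after decreasing $c$. The required size of $t$ depends on the instance only through its centered distributions and the gaps between its means. ∎
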